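\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hs}{\hat{s}}

\title{\bf Spectral Decompositions to Statistical Accuracy\\ in One Pass over the Rows}
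\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvectors of a noisy matrix need only be computed until the numerical error falls below the statistical error. We show that one pass over the rows and nearly linear memory are enough for this, provided the signal exceeds the noise by a polylogarithmic factor. Let $A$ be any $N\times n$ matrix with $N\ge n$, entries in $[-1,1]$ and singular values $s_1\ge s_2\ge\cdots$, and let its rows arrive in any order fixed in advance. Put $\ell=\log N\,\log(d\log N)$. We give a randomized algorithm that stores $O(dn\log^4N)$ numbers and approximates $A^\top A$ to within $O(\ell^2s_{d+1}^2)$ in spectral norm, up to a polynomially small additive term. If $s_d/s_{d+1}$ exceeds a constant times $\ell$, it finds the top $d$ right singular vectors with error $O(\ell\,s_{d+1}^2/s_d^2)$. For low-rank-plus-noise matrices this is $\ell$ times the square of the statistical error. In particular, the spectral embedding of a random dot product graph with fixed rank, comparable edge probabilities and well-conditioned signal can be computed from one reading of its adjacency lists, in nearly linear memory, with no asymptotic loss of accuracy at any density. The squared error is optimal in the worst case up to the factor $\ell$. If only the upper triangle of a symmetric matrix is streamed, approximating its embedding to below the statistical error can require quadratic memory.
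\end{abstract}

\section{Introduction}\label{S:Intro}

When a matrix is a noisy observation of a low-rank mean, its computed eigenvectors carry two errors. The \emph{statistical error} separates the eigenvectors of the observed matrix from those of the mean, and the \emph{numerical error} separates the output of an algorithm from the eigenvectors of the observed matrix. \citet{athreya} observed that computation is wasted once the second is of lower order than the first. For dense random matrices they turned this into a stopping tolerance for iterative eigensolvers, and they showed on simulated and real networks that it saves iterations.

That work specifies the accuracy one should ask for. It leaves open how little computation that accuracy requires. For a large network, much of the cost of an iteration lies in reading the matrix, so a basic form of the question is how many times the matrix must be read by an algorithm whose memory is not much larger than its output. For the usual methods this number grows as the signal weakens. On graphs with $n$ vertices and degree $n^{\alpha}$, randomized subspace iteration needs $1+1/\alpha$ multiplications to attain even the statistical rate \citep{zhangtang}. At a constant signal-to-noise ratio, every method based on matrix-vector products needs $\Omega(\log n)$ of them \citep{simchowitz}.

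To describe what is known about a single pass, let $s_1\ge s_2\ge\cdots$ be the singular values of an $n\times n$ matrix $A$, and let $d$ be the rank of the signal. The statistical error of the top $d$ eigenvectors is typically of order $s_{d+1}/s_d$, which is $\Delta^{-1/2}$ for a graph of degree $\Delta$. One pass over the rows can form $A^\top A\Omega$ for a Gaussian matrix $\Omega$ with $p$ columns, which leads to an error of order $\sqrt{n/p}\,(s_{d+1}/s_d)^2$ \citep[see][]{hmt}. This is enough for dense graphs, but in general it requires $p\gg n/\Delta$. Frequent Directions \citep{fd} stores $p$ vectors and approximates $A^\top A$ to within $\sum_{i>d}s_i^2/(p-d)$. Both bounds pay for all of the noise singular values together. At $\Delta=\sqrt n$, neither improves on storing the graph.

Most analyses of Oja's algorithm assume independent, identically distributed rows \citep{jain,allenzhu}, and \citet{kacham} treat rows in random order. The closest result to ours is that of \citet{pricexun}, who allow an arbitrary order and use nearly linear memory. For $d=1$ and $s_1/s_2\gtrsim\log n$, they obtain error $O(\sqrt{\log n}\;s_2/s_1)$. They also show that nearly linear memory cannot give an error below a constant times $(s_2/s_1)^2$. The statistical error lies between these two bounds, so they do not determine whether a single pass must lose statistical accuracy.

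We show that the lower bound gives the right answer, up to logarithms, and that it can be attained at every rank. Our main result, Theorem~\ref{thm:main}, is a one-pass algorithm that stores $O(d\log^4n)$ vectors and returns a low-rank matrix $\hG$ with
\begin{equation}\label{eq:intro}
0\preceq A^\top A-\hG\preceq C\ell^2s_{d+1}^2\,I,\qquad \ell=\log n\,\log(d\log n).
\end{equation}
This holds with high probability for every matrix with bounded entries and every row order fixed in advance, up to a polynomially small additive term. No spectral gap is needed. If $s_d\ge C\ell s_{d+1}$, the error in the top $d$ singular vectors is $O(\ell\,(s_{d+1}/s_d)^2)$. It is therefore negligible beside the statistical error once $s_d/s_{d+1}\gg\ell$. The algorithm also reports a bound on its own error. Without any model for $A$, this bound detects convergence to the wrong invariant subspace, which is the failure that \citet{athreya} sought to exclude. To our knowledge, \eqref{eq:intro} also gives the first one-pass rank-$d$ approximation in nearly linear memory whose spectral norm error is within a polylogarithmic factor of the best possible.

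The algorithm runs the power method on a triangular matrix. Write a Gram matrix of rows as $L+L^\top$ with $L$ lower triangular. High powers of the Gram matrix cannot be applied to a vector in one pass, but powers of $L$ can, because coordinate $t$ of $Ly$ involves only the first $t$ rows. Since $L+L^\top$ is positive semidefinite, the powers of $L$ grow quickly whenever the Gram matrix is large. When they grow, some interval of rows exhibits a large direction, and we project that direction out of all later rows. A determinant bounds the number of times this can happen.

Several ingredients have precedents. Enlarging a basis whenever the residual becomes large is the online PCA scheme of \citet{karnin}, who monitor the residual through the covariance matrix or a sketch of it. \citet{chahlaoui} noted that the subspace error of an incremental SVD is quadratic in the part it discards. Determinant potentials are used for online sampling by \citet{cohen}. The dyadic splitting of a triangular sum is the Rademacher--Menshov argument, a version of which appears in \citet{pricexun}. Our use of independent copies to handle adaptivity is related to the sketch switching of \citet{beneliezer}.

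Section~\ref{S:setting} fixes notation and the models. Section~\ref{S:stat} bounds the statistical error from below, and Section~\ref{S:num} gives the algorithm and its numerical error. Section~\ref{S:opt} compares the two errors and states the memory lower bounds. Proofs are in Appendix~\ref{A:proofs}.

\section{Setting and notation}\label{S:setting}

We write $|v|$ for the Euclidean length of a vector, and $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms. The number of nonzero entries of $M$ is $\nnz(M)$, and $\preceq$ is the positive semidefinite order. For a set $I$ of indices, $y_I$ is the vector $y$ with its coordinates outside $I$ set to zero. The Procrustes distance between two $n\times d$ matrices is $\dist(X,Y)=\min_O\|X-YO\|_F$, where $O$ ranges over orthogonal matrices.

Throughout, $A\in[-1,1]^{N\times n}$ has rows $a_1^\top,\dots,a_N^\top$, listed in order of arrival. We assume $1\le d<n$ and $N\ge\max(n,16)$; the latter can be arranged by appending zero rows. The singular values of $A$ are $s_1\ge\dots\ge s_n$, and the columns of $U_A$ are its top $d$ right singular vectors. We set
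\[
S_A=\operatorname{diag}(s_1,\dots,s_d),\qquad \Pi_A=U_AU_A^\top,\qquad X_A=U_AS_A^{1/2}.
\]
None of these depends on the order of the rows. If $A$ is an adjacency matrix, $X_A$ is its adjacency spectral embedding. We fix a constant $c\ge1$, on which other constants may depend, and put
\[
\ell=\log N\,\log(d\log N),\qquad \bar s^{\,2}=\max(s_{d+1}^2,\,N^{-c}).
\]

\begin{definition}
A \emph{one-pass algorithm} is given $N$, $n$ and $d$, and then receives each row once. The matrix and the order of its rows are arbitrary, but they do not depend on the algorithm's random numbers. Operations are counted in exact real arithmetic.
\end{definition}

The results of Section~\ref{S:num} need nothing more. For statistical conclusions we use a version of the low-rank, positive semidefinite mean model of \citet{athreya} that admits sparse graphs and weak signals.

\begin{model}[LPSM]\label{model}
The matrix $A\in[-1,1]^{n\times n}$ is symmetric, and its entries on and above the diagonal are independent. There is a positive semidefinite matrix $P$ of fixed rank $d$ with $\|\EE A-P\|_2\le1$.
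\end{model}

The slack between $\EE A$ and $P$ allows for graphs without loops. Write $P=XX^\top$ with $X\in\RR^{n\times d}$. Let $\Pi_P$ be the projector onto the range of $P$, and let $\lambda_d$ be its smallest nonzero eigenvalue. The noise level and the signal-to-noise ratio are defined by
\[
\nu^2=\max_i\sum_j\Var(A_{ij}),\qquad \theta=\lambda_d/\nu .
\]

\begin{assumption}\label{ass}
As $n\to\infty$, we have $\theta\to\infty$, $\nu^2\ge\log n$, and $\min_i\sum_j\Var(A_{ij})\ge\eta\nu^2$ for a constant $\eta>0$.
\end{assumption}

The regime of \citet{athreya} is $\nu\asymp\theta\asymp\sqrt n$.

\section{Statistical error of the exact decomposition}\label{S:stat}

To show that a numerical error is negligible, we need a lower bound on the statistical error. The following standard estimate is the counterpart, for Model~\ref{model}, of the lower bounds of \citet{athreya}.

\begin{theorem}\label{thm:stat}
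Under Model~\ref{model} and Assumption~\ref{ass}, there are constants $c_1,C_1>0$ such that the following hold with probability tending to one. The $d$ eigenvalues of $A$ of largest magnitude are positive, $|s_d-\lambda_d|\le C_1\nu$, $s_{d+1}\le C_1\nu$, and
\[
\|\Pi_A-\Pi_P\|_F\ge\frac{c_1}{\theta},\qquad \dist(X_A,X)\ge\frac{c_1\sqrt{\lambda_d}}{\theta}.
\]
\end{theorem}

\section{Numerical error bounds for a single pass}\label{S:num}

\begin{theorem}\label{thm:main}
There is a randomized one-pass algorithm with the following properties. For every $A\in[-1,1]^{N\times n}$ it returns a number $\beta$ and a positive semidefinite matrix $\hG$ of rank $O(d\log N)$, in factored form, such that
\begin{enumerate}[(i)]
\item always, $\hG\preceq A^\top A$ and $\beta\le C\ell^2\bar s^{\,2}$;
\item with probability at least $1-N^{-c}$, $\|A^\top A-\hG\|_2\le\beta$.
\end{enumerate}
The algorithm stores $O(dn\log^4N)$ numbers and performs $O\big((\nnz(A)+Nd\log N)\,d\log^4N\big)$ operations. If the entries of $A$ have $O(\log N)$ binary digits, its state between consecutive rows is determined by $O(dn\log^6N)$ bits.
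\end{theorem}

Let $\hs_1^2\ge\hs_2^2\ge\cdots$ be the eigenvalues of $\hG$, and let $\hU$ hold its top $d$ eigenvectors. Put $\hS=\operatorname{diag}(\hs_1,\dots,\hs_d)$, $\hPi=\hU\hU^\top$ and $\hX=\hU\hS^{1/2}$.

\begin{theorem}\label{thm:eig}
There is a constant $C$ such that the following hold on the event in Theorem~\ref{thm:main}(ii). Let $\tau^2=\hs_{d+1}^2+\beta$.
\begin{enumerate}[(a)]
\item We have $s_{d+1}\le\|A-A\hPi\|_2\le\tau\le C\ell\bar s$.
\item If $\hs_d>\tau$, then $\|\hPi-\Pi_A\|_2\le\tau\sqrt\beta/(\hs_d^2-\tau^2)$.
\item If $s_d\ge C\ell\bar s$, then
\[
\|\hPi-\Pi_A\|_2\le C\ell\,\frac{\bar s^{\,2}}{s_d^2},\qquad
\dist(\hX,X_A)\le C\sqrt d\,\ell^2\,\frac{\bar s^{\,2}}{s_d^{3/2}}.
\]
If in addition $A$ is symmetric and its $d$ eigenvalues of largest magnitude are positive, then $\|A\hU-\hU\hS\|_2\le C\ell^2\bar s^{\,2}/s_d$.
\end{enumerate}
\end{theorem}

The bound in (b) can be evaluated from the output. A small residual shows only that $\hU$ is close to some invariant subspace, whereas (b) shows that it is close to the leading one.

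\subsection*{The algorithm}

Let $\mathcal R$ be the set of integer powers of two in $[N^{-c},4N^2]$, and set
\begin{gather*}
J=\lceil d\log_2(1+2N^{c+2})\rceil,\qquad H=\lceil\log_2N\rceil,\qquad H'=\lceil\log_2(J+1)\rceil,\\
q=\big\lceil\log_2\big(2|\mathcal R|(J+1)N^{c+1}\big)\big\rceil,\qquad b=3qH,\qquad \kappa^2=88q(H+2)+(44qH')^2 .
\end{gather*}
Thus $J=O(d\log N)$, $q=O(\log N)$ and $\kappa=O(\ell)$. Let $[x]$ denote $x$ rounded toward zero to a multiple of $2^{-b}$. Rounding is used only to bound the number of bits. A \emph{dyadic interval} is a set $\{(i-1)2^h+1,\dots,i2^h\}$ with $i\ge1$ and $0\le h\le H$.

We make one \emph{run} for each threshold $\rho\in\mathcal R$, all during the same pass. A run maintains a subspace of $\RR^n$, initially zero, whose current projector we call $\Pi$. To \emph{test} a vector $z\in\RR^N$, supported on the rows seen so far, is to check whether
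\begin{equation}\label{eq:test}
|(I-\Pi)A^\top z|^2\le\rho\,|z|^2 .
\end{equation}
If this fails, the test \emph{fires}, and $A^\top z$ is added to the subspace. In either case \eqref{eq:test} holds from then on. Tests are made one at a time in a fixed order, and a run is abandoned if more than $J$ of them fire. We write $u_1,u_2,\dots$ for the Gram--Schmidt orthonormalization of the added vectors.

A run has $J+1$ independent \emph{probes}. A probe consists of a vector $g$, uniform on $[-1,1]^N$, and its \emph{iterates} $y^0,\dots,y^q\in\RR^N$. Their coordinates are generated one at a time and are not retained. The run also divides the rows into consecutive \emph{epochs}. When $a_t$ arrives, it does the following.

\begin{enumerate}[1.]
\item Test the $t$th standard basis vector. Let $\Pi_t$ be the projector after this test, and let $r_t=(I-\Pi_t)a_t$.
\item Set $Y_{ti}=[\langle u_i,a_t\rangle]$ for $i\le\operatorname{rank}\Pi_t$, and $Y_{ti}=0$ for larger $i$. Update the matrices $Y^\top A$ and $Y^\top Y$.
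\item For each probe, draw $g_t$, set $y_t^0=[g_t]$, and for $j=0,\dots,q-1$ set
\begin{equation}\label{eq:probe}
y_t^{j+1}=\Big[\rho^{-1}\Big\langle r_t,\ \sum_{s<t}y_s^ja_s+\tfrac12y_t^ja_t\Big\rangle\Big].
\end{equation}
\item Let $E$ be the set of rows of the current epoch up to and including $t$. For every iterate $y$ of every probe and every dyadic interval $I\ni t$, test $y_{I\cap E}$.
\item If a test fired in step 1 or step 4, end the epoch at $t$. Suppose it is the $i$th epoch. For every $0\le h<H'$ such that $2^h$ divides $i$, let $F$ be the union of the last $2^h$ epochs, and test $y_F$ for every iterate $y$ of every probe.
\end{enumerate}

After the last row, take the smallest $\rho$ whose run was not abandoned, and return
\begin{equation}\label{eq:output}
\hG=A^\top Y(Y^\top Y)^{+}Y^\top A,\qquad \beta=(\kappa+1)^2\rho,
\end{equation}
where $^+$ denotes the pseudoinverse. To carry out these steps, a run needs for each iterate only the running sums $A^\top y_I$ and $|y_I|^2$ over $O(\log N)$ current sets $I$ of rows.

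\section{Optimality of a single pass}\label{S:opt}

Comparing Theorems~\ref{thm:stat} and~\ref{thm:eig} shows that further passes cannot improve the spectral estimates to first order.

\begin{theorem}\label{thm:lossless}
Suppose Model~\ref{model} and Assumption~\ref{ass} hold. Let the rows of $A$ arrive in any order, which may depend on $A$.
\begin{enumerate}[(a)]
\item If $\theta/\ell\to\infty$, then with probability tending to one,
\[
\|\hPi-\Pi_P\|_F=\big(1+O(\ell/\theta)\big)\|\Pi_A-\Pi_P\|_F,\qquad
\frac{\|A\hU-\hU\hS\|_2}{\|A\|_2}=O(\ell^2/\theta^2).
\]
\item If $\theta/\ell^2\to\infty$, then with probability tending to one,
\[
\dist(\hX,X)=\big(1+O(\ell^2/\theta)\big)\dist(X_A,X).
\]
\end{enumerate}
\end{theorem}

Here $\ell\asymp\log n\log\log n$. In the regime of \citet{athreya}, the relative residual after one pass is $O(\ell^2/n)$. Up to logarithms, this is the square of the tolerance they recommend.

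\begin{corollary}\label{cor:rdpg}
Let $A$ be the adjacency matrix of a random dot product graph, so that edges are independent with probabilities $P_{ij}$, where $P=XX^\top$ has fixed rank $d$. Suppose that for a constant $\eta>0$ and any sequence $\Delta=\Delta(n)>0$,
\[
\eta\Delta/n\le P_{ij}\le\min(\Delta/n,\,1-\eta),\qquad\lambda_d\ge\eta\Delta .
\]
Then one pass over the adjacency lists, in any order of the vertices and storing $O(n\log^5n)$ numbers, produces $\hX$ with $\dist(\hX,X)=(1+o(1))\dist(X_A,X)$ with probability tending to one.
\end{corollary}

The last theorem shows that the squared ratio in Theorem~\ref{thm:eig}(c) cannot be improved, and that the algorithm needs to see whole rows. Part (a) is a form of the lower bounds of \citet{pricexun} and \citet{kacham} in which the memory does not decrease with the gap.

\begin{theorem}\label{thm:lower}
There are constants $c_0,T_0>0$ such that, for all large even $n$, a randomized algorithm that performs either of the following tasks with probability at least $0.999$ must carry at least $n^2/16$ bits between some two consecutive rows.
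\begin{enumerate}[(a)]
\item For a given integer $T\ge T_0$, and every $A\in[-1,1]^{(n+10T)\times n}$ with $s_1^2\ge Ts_2^2$, read the rows once and return a vector within distance $c_0/T$ of a top unit right singular vector.
\item For every $\xi\in\{\pm1\}^{n/2}$, let $\zeta=(0,\xi)\in\RR^n$, and let $A$ be drawn from the random dot product graph with $P=\frac12\mathbf 1\mathbf 1^\top+\frac14\zeta\zeta^\top$ and $d=2$. Read the \emph{upper triangle} of $A$ once, row by row, and return $\hX$ with $\dist(\hX,X_A)\le c_0$.
\end{enumerate}
\end{theorem}

The graphs in (b) are dense stochastic block models, whose statistical error $\dist(X_A,X)$ is of constant order. With full rows, Theorem~\ref{thm:eig} gives them numerical error $O(\ell^2/\sqrt n)$ in nearly linear memory. The lower triangle contains no new information, but a streaming algorithm cannot do without it.

\begin{remark}
We do not know the smallest factor that can replace $\ell^2$ in Theorem~\ref{thm:main}. The constants in the algorithm were chosen for ease of proof. We have not studied its behavior in floating-point arithmetic or tested it on data.
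\end{remark}

\appendix

\section{Proofs of Results}\label{A:proofs}

\subsection{Proof of Theorem~\ref{thm:stat}}

Let $W_0=A-\EE A$ and $W=A-P$, so that $\|W-W_0\|_2\le1$. For a symmetric matrix with independent, centered, bounded entries, \citet[Corollary~3.12 and Remark~3.13]{bvh} give $\PP(\|W_0\|_2>C\nu+x)\le ne^{-x^2/C}$. Since $\nu^2\ge\log n$, we have $\|W\|_2\le C_1\nu$ with probability tending to one. Weyl's inequality and $\theta\to\infty$ then give the claims about eigenvalues, and the Davis--Kahan theorem gives
\begin{equation}\label{eq:dk}
\|\Pi_A-\Pi_P\|_2=O(1/\theta).
\end{equation}

Let $u$ be a unit eigenvector of $P$ with eigenvalue $\lambda_d$. Then
\[
\EE|W_0u|^2=\sum_{i,j}\Var(A_{ij})u_j^2\ge\eta\nu^2 .
\]
The quantity $|W_0u|$ is a convex, $\sqrt2$-Lipschitz function of independent bounded variables. By the convex Poincar\'e inequality \citep[Theorem~3.17]{blm}, its variance is $O(1)$. Also $\EE(v^\top W_0u)^2=O(1)$ for every fixed unit vector $v$, so $\EE|\Pi_PW_0u|^2=O(1)$. Hence, with probability tending to one,
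\[
|(I-\Pi_A)Wu|\ge|Wu|-|\Pi_PWu|-\|\Pi_A-\Pi_P\|_2\|W\|_2\ge\tfrac12\sqrt\eta\,\nu .
\]
On the other hand, $(I-\Pi_A)Wu=(A-\lambda_dI)(I-\Pi_A)u$, and this vector has length at most $(s_{d+1}+\lambda_d)|(I-\Pi_A)u|$. Therefore $|(I-\Pi_A)u|\ge c_1/\theta$. Both lower bounds follow, because
\[
\|\Pi_A-\Pi_P\|_F\ge|(I-\Pi_A)u|,\qquad
\dist(X_A,X)\ge\|(I-\Pi_A)X\|_F\ge\sqrt{\lambda_d}\,|(I-\Pi_A)u|. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that a run with a large enough threshold is never abandoned. We then show that every completed run has small residuals.

\begin{lemma}\label{lem:budget}
If $\rho\ge2s_{d+1}^2$, then in any sequence of tests at most $d\log_2(1+2s_1^2/\rho)$ fire.
\end{lemma}

\begin{proof}
Put $\mu=\rho/2$ and $A_d=A\Pi_A$, and define
\[
\Phi(\Pi)=\det\big(I+\mu^{-1}A_d(I-\Pi)A_d^\top\big).
\]
Then $1\le\Phi(\Pi)\le(1+s_1^2/\mu)^d$, so it suffices to show that each firing at least halves $\Phi$.

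Suppose the test of $z$ fires. Let $w=(I-\Pi)A^\top z/|z|$, so that $|w|^2>\rho$, and let $u=w/|w|$ and $B=A_d(I-\Pi)$. The new projector is $\Pi+uu^\top$, and $A_du=Bu$. The matrix determinant lemma gives
\[
\frac{\Phi(\Pi+uu^\top)}{\Phi(\Pi)}=1-u^\top B^\top(\mu I+BB^\top)^{-1}Bu=\mu\,u^\top(\mu I+B^\top B)^{-1}u .
\]
Since $A^\top A\preceq A_d^\top A_d+s_{d+1}^2I$, we have
\[
ww^\top\preceq(I-\Pi)A^\top A(I-\Pi)\preceq\mu I+B^\top B .
\]
Thus $w^\top(\mu I+B^\top B)^{-1}w\le1$, and the ratio is at most $\mu/|w|^2<1/2$.
\end{proof}

The next lemma is an inequality of Landau--Kolmogorov type, proved in the classical way.

\begin{lemma}\label{lem:power}
If $K$ is a real square matrix with $K+K^\top\succeq0$, then $\|K\|_2\le4eq\,\|K^q\|_2^{1/q}$ for every integer $q\ge2$.
\end{lemma}

\begin{proof}
The hypothesis implies $\|e^{-xK}\|_2\le1$ for $x\ge0$. Fix unit vectors $v,w$ and let $f(x)=w^\top e^{-xK}v$. On $[0,\infty)$ we have $|f|\le1$ and $|f^{(q)}|\le\|K^q\|_2$. Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $q-1$. For any $\alpha>\|K^q\|_2^{1/q}$, put $x_0=q/(e\alpha)$. Since $q!\ge(q/e)^q$, Taylor's theorem gives $|f-p|\le1$ on $[0,x_0]$, so $|p|\le2$ there. Markov's inequality for polynomials now yields
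\[
|w^\top Kv|=|p'(0)|\le\frac{2(q-1)^2}{x_0}\cdot2\le4eq\alpha .
\]
Take the supremum over $v,w$ and the infimum over $\alpha$.
\end{proof}

Consider a completed run, meaning one that is not abandoned. Let $R$ be the $N\times n$ matrix with rows $r_t^\top$. Define the lower triangular matrix $K\in\RR^{N\times N}$ by
\[
K_{ts}=\frac{\langle r_t,r_s\rangle}{\rho}\quad(s<t),\qquad K_{tt}=\frac{|r_t|^2}{2\rho}.
\]
Then $K+K^\top=RR^\top/\rho$. Step 1 ensures $|r_t|^2\le\rho$, so the entries of $K$ lie in $[-1,1]$ and $\|K\|_2\le N$. The subspace only grows, so $\langle r_t,a_s\rangle=\langle r_t,r_s\rangle$ for $s\le t$. Equation~\eqref{eq:probe} therefore says that
\begin{equation}\label{eq:iter}
y^0=[g],\qquad y^{j+1}=[Ky^j],
\end{equation}
with rounding applied to each coordinate.

\begin{lemma}\label{lem:growth}
In a completed run, every probe satisfies $|y^{j+1}|\le\gamma|y^j|$ for $0\le j<q$, where
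\[
\gamma=H+2+H'\|R\|_2/\sqrt\rho .
\]
\end{lemma}

\begin{proof}
Write $y=y^j$ and $z=y^{j+1}$. Because rounding is toward zero, $|z|^2\le z^\top Ky$. It therefore suffices to prove that
\begin{equation}\label{eq:bilinear}
\rho\,z^\top Ky=\frac12\sum_t|r_t|^2z_ty_t+\sum_{s<t}z_ty_s\langle r_t,r_s\rangle\le\gamma\rho\,|y||z| .
\end{equation}
The diagonal sum is at most $\frac12\rho|y||z|$.

For an epoch $E$, let $E^\circ$ be $E$ without its last row. (The final epoch ends at row $N$.) No test fires while a row of $E^\circ$ is processed, so the projector is constant during that time. If a dyadic interval $I$ meets $E^\circ$, then $y_{I\cap E^\circ}$ and $z_{I\cap E^\circ}$ were tested at time $\max(I\cap E^\circ)$ and did not fire. Hence
\begin{equation}\label{eq:short}
|R^\top y_{I\cap E^\circ}|\le\sqrt\rho\,|y_{I\cap E^\circ}|,\qquad
|R^\top z_{I\cap E^\circ}|\le\sqrt\rho\,|z_{I\cap E^\circ}| .
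\end{equation}
We divide the pairs $s<t$ in \eqref{eq:bilinear} into three classes.

\emph{Both $s$ and $t$ lie in the same $E^\circ$.} There is exactly one $h<H$ for which $s$ and $t$ lie in the left and right halves $I,I'$ of a dyadic interval of length $2^{h+1}$. By \eqref{eq:short} and the Cauchy--Schwarz inequality, the pairs with a given $h$ contribute
\[
\sum_E\sum_{(I,I')}\big\langle R^\top z_{I'\cap E^\circ},R^\top y_{I\cap E^\circ}\big\rangle
\le\rho\sum_E\sum_{(I,I')}|z_{I'\cap E^\circ}||y_{I\cap E^\circ}|\le\rho|y||z| .
\]
This class contributes at most $H\rho|y||z|$.

\emph{The row $s$ lies in $E^\circ$, and $t$ is the last row of $E$.} Apply \eqref{eq:short} with $I=\{1,\dots,2^H\}$. The epoch contributes $z_t\langle r_t,R^\top y_{E^\circ}\rangle\le\rho|z_t||y_{E^\circ}|$. The sum over epochs is at most $\rho|y||z|$.

\emph{The rows $s$ and $t$ lie in different epochs.} Every epoch except possibly the last contains a firing, so there are at most $J+1\le2^{H'}$ epochs. Apply the dyadic splitting to the epoch numbers. For exactly one $h<H'$ we have $s\in F$ and $t\in F'$, where $F$ and $F'$ are the left and right halves of a dyadic group of $2^{h+1}$ epochs, and $F'$ may be incomplete. The vector $y_F$ was tested in step 5 at the end of $F$. Let $\Pi_F$ be the projector at the end of that step. Every $r_t$ with $t\in F'$ is annihilated by $\Pi_F$, and $(I-\Pi_F)r_s=(I-\Pi_F)a_s$ for $s\in F$. Consequently
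\[
\langle R^\top z_{F'},R^\top y_F\rangle=\langle R^\top z_{F'},(I-\Pi_F)A^\top y_F\rangle\le\|R\|_2\sqrt\rho\,|z_{F'}||y_F| .
\]
Summing over the groups for each $h$ as before, this class contributes at most $H'\|R\|_2\sqrt\rho\,|y||z|$.

Adding the four contributions proves \eqref{eq:bilinear}.
\end{proof}

The matrix $K$ depends on the probes, so they are not ordinary random starting vectors for it. The next proof uses the fact that at least one probe has had no influence on $K$.

\begin{lemma}\label{lem:residual}
With probability at least $1-N^{-c}$, every completed run satisfies $\|R\|_2\le\kappa\sqrt\rho$.
\end{lemma}

\begin{proof}
Fix $\rho$, and let $g^{(i)}$ be the random vector of probe $i$. Let $K_{(i)}$ be the matrix $K$ produced by the same run with probe $i$ deleted and the same limit $J$ on firings. If that run is abandoned, let $K_{(i)}=0$. Then $K_{(i)}$ is independent of $g^{(i)}$.

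Put $\varepsilon=2^{1-q}\sqrt N$. A unit vector $v\in\RR^N$ has a coordinate of magnitude at least $N^{-1/2}$. Conditioning on the other coordinates of $g^{(i)}$ shows that $\PP(|\langle v,g^{(i)}\rangle|<\varepsilon)\le\varepsilon\sqrt N$. Taking $v$ to be a top right singular vector of $K_{(i)}^q$, we find that
\begin{equation}\label{eq:start}
|K_{(i)}^qg^{(i)}|\ge\varepsilon\|K_{(i)}^q\|_2
\end{equation}
fails with probability at most $2^{1-q}N$. By the choice of $q$, with probability at least $1-N^{-c}$ it holds for all $J+1$ probes and all $\rho\in\mathcal R$. Assume that it does.

In a completed run at most $J$ tests fire, so there is a probe $i$ none of whose tests fires. A probe affects the rest of the run only through tests that fire. By induction over the steps, deleting probe $i$ changes nothing else, and so $K=K_{(i)}$.

Write $g$ and $y^j$ for the vectors of this probe. Each rounding in \eqref{eq:iter} moves a vector by at most $2^{-b}\sqrt N$, so
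\[
|y^q-K^qg|\le(q+1)N^q\,2^{-b}\sqrt N\le1 .
\]
Lemma~\ref{lem:growth} gives $|y^q|\le\gamma^q\sqrt N$. Together with \eqref{eq:start}, this yields $\varepsilon\|K^q\|_2\le2\gamma^q\sqrt N$, that is, $\|K^q\|_2^{1/q}\le2\gamma$.

Let $x=\|R\|_2/\sqrt\rho$. By Lemma~\ref{lem:power},
\[
x^2=\|K+K^\top\|_2\le2\|K\|_2\le16eq\gamma\le44q(H+2)+44qH'x .
\]
Since $44qH'x\le\frac12x^2+\frac12(44qH')^2$, we conclude that $x^2\le\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Since $s_1^2\le N^2$, the set $\mathcal R$ contains a threshold in $[2\bar s^{\,2},4\bar s^{\,2})$. By Lemma~\ref{lem:budget} and the choice of $J$, its run is completed. The selected threshold is therefore less than $4\bar s^{\,2}$, and $\beta\le C\ell^2\bar s^{\,2}$. Let $\Pi_Y$ be the projector onto the column space of $Y$. By \eqref{eq:output},
\[
A^\top A-\hG=A^\top(I-\Pi_Y)A\succeq0 ,
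\]
which proves (i).

Let $U=[u_1,u_2,\dots]$ be the final basis of the selected run. Since $a_t=\Pi_ta_t+r_t$, we have $A=YU^\top+R+\Gamma$, where $\Gamma$ is due to the rounding in step 2 and $\|\Gamma\|_2\le2^{-b}\sqrt{NJ}\le\sqrt\rho$. On the event of Lemma~\ref{lem:residual},
\[
\|A^\top A-\hG\|_2=\|(I-\Pi_Y)(R+\Gamma)\|_2^2\le(\kappa+1)^2\rho=\beta ,
\]
which proves (ii).

\emph{Memory.} For each iterate $y$, a run keeps $v=A^\top y_I$ and $|y_I|^2$ for $H+H'+2$ sets $I$. These are the set of all rows so far, the $H+1$ current sets of step 4, and the $H'$ current groups of epochs. There are $(J+1)(q+1)$ iterates, so there are $O(J\log^2N)$ such vectors $v$. The added vectors, $U$, $Y^\top A$ and $Y^\top Y$ take $O(Jn)$ further numbers. With $O(\log N)$ runs, the total is $O(dn\log^4N)$.

\emph{Operations.} With each $v$ we also keep $|v|^2$ and $U^\top v$, where $U$ is the current basis. The tests and \eqref{eq:probe} are evaluated from
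\[
|(I-\Pi)v|^2=|v|^2-|U^\top v|^2,\qquad
\langle r_t,v\rangle=\langle a_t,v\rangle-\langle U^\top a_t,U^\top v\rangle .
\]
Row $t$ then costs $O(\nnz(a_t)+J)$ operations for each stored $v$. Resetting $v$ when its set changes costs no more than the updates made since its last reset. Each of the at most $J$ additions to the basis costs $O(n)$ for each stored $v$. One run thus costs $O((\nnz(A)+NJ)J\log^2N)$, and the stated bound follows.

\emph{Bits.} By \eqref{eq:iter}, each $y_t^j$ is a multiple of $2^{-b}$ of magnitude at most $N^q$. Each $Y_{ti}$ is a multiple of $2^{-b}$ of magnitude at most $\sqrt n$. If the entries of $A$ have $O(\log N)$ binary digits, then the added vectors, the sums $A^\top y_I$ and $|y_I|^2$, and the matrices $Y^\top A$ and $Y^\top Y$ are all represented exactly with $O(\log^2N)$ bits per entry. Apart from counters, everything else in the state is a function of these.
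\end{proof}

\subsection{Proof of Theorem~\ref{thm:eig}}

Let $G=A^\top A$ and $D=G-\hG$. Then $0\preceq D\preceq\beta I$ and $D\preceq G$. By Weyl's inequality, $s_i^2-\beta\le\hs_i^2\le s_i^2$ for all $i$. Part (a) follows from the Eckart--Young theorem and
\[
\|A(I-\hPi)\|_2^2=\|(I-\hPi)(\hG+D)(I-\hPi)\|_2\le\hs_{d+1}^2+\beta\le s_{d+1}^2+\beta .
\]

Let $U_\perp$ hold the remaining $n-d$ eigenvectors of $G$, and put $G_\perp=U_\perp^\top GU_\perp$ and $Q=U_\perp^\top\hU$. Then $\|Q\|_2=\|\hPi-\Pi_A\|_2$. We have
\begin{equation}\label{eq:resG}
G\hU-\hU\hS^2=D\hU ,
\end{equation}
and multiplying by $U_\perp^\top$ gives $G_\perp Q-Q\hS^2=U_\perp^\top D\hU$. Because $D\preceq G$,
\[
\|U_\perp^\top D\|_2\le\|U_\perp^\top D^{1/2}\|_2\|D^{1/2}\|_2\le s_{d+1}\sqrt\beta .
\]
It follows that
\begin{equation}\label{eq:sin}
(\hs_d^2-s_{d+1}^2)\,\|\hPi-\Pi_A\|_2\le s_{d+1}\sqrt\beta .
\end{equation}
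Since $s_{d+1}\le\tau$, this proves (b).

For (c), take $C$ so large that the hypothesis forces $\beta\le s_d^2/4$ and $s_{d+1}^2\le s_d^2/4$. Then $\hs_d^2\ge\frac34s_d^2$, and \eqref{eq:sin} gives $\|\hPi-\Pi_A\|_2\le2s_{d+1}\sqrt\beta/s_d^2$, which is the first bound.

Both $G$ and $\hG$ have $d$ eigenvalues in $[\frac34s_d^2,\infty)$ and the rest in $[0,\frac14s_d^2]$. Define $\phi(x)=\sqrt x$ on the first set and $\phi(x)=0$ on the second. Then $\phi$ is $(2/s_d)$-Lipschitz on their union, $\phi(G)=X_AX_A^\top$, and $\phi(\hG)=\hX\hX^\top$. If $(v_i)$ and $(\hat v_j)$ are orthonormal eigenbases of $G$ and $\hG$, then
\[
\big|v_i^\top(\phi(G)-\phi(\hG))\hat v_j\big|=|\phi(s_i^2)-\phi(\hs_j^2)|\,|v_i^\top\hat v_j|\le\frac2{s_d}\,|v_i^\top D\hat v_j| .
\]
The left side vanishes when $i,j>d$. Summing squares over the other pairs gives $\|\hX\hX^\top-X_AX_A^\top\|_F^2\le8d\beta^2/s_d^2$. By \citet[Lemma~5.4]{tu}, if $X_1,X_2\in\RR^{n\times d}$ and $X_2$ has smallest singular value $\sigma>0$, then
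\[
\dist(X_1,X_2)^2\le\frac{\|X_1X_1^\top-X_2X_2^\top\|_F^2}{2(\sqrt2-1)\sigma^2}.
\]
With $X_2=X_A$ and $\sigma^2=s_d$, we obtain $\dist(\hX,X_A)\le4\sqrt d\,\beta/s_d^{3/2}$, which is the second bound.

Finally, suppose $A$ is symmetric and its $d$ eigenvalues of largest magnitude are positive. Let $Z=A\hU-\hU\hS$. By \eqref{eq:resG}, $AZ+Z\hS=D\hU$. Since $A\succeq-\frac12s_dI$ and $\hS\succeq\frac{\sqrt3}2s_dI$, this equation has the unique solution
\[
Z=\int_0^\infty e^{-xA}D\hU e^{-x\hS}\,dx ,
\]
and hence $\|Z\|_2\le3\beta/s_d$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:lossless} and Corollary~\ref{cor:rdpg}}

Condition on $A$ and the row order, and apply Theorem~\ref{thm:main} with $N=n$. On the event of Theorem~\ref{thm:stat}, $\bar s=O(\nu)$ and $s_d=(1+o(1))\lambda_d$. If $\theta/\ell\to\infty$, then Theorem~\ref{thm:eig}(c) applies for large $n$. As $d$ is fixed, it gives
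\[
\|\hPi-\Pi_A\|_F=O\Big(\frac{\ell}{\theta^2}\Big),\qquad
\dist(\hX,X_A)=O\Big(\frac{\ell^2\sqrt{\lambda_d}}{\theta^2}\Big),\qquad
\frac{\|A\hU-\hU\hS\|_2}{\|A\|_2}=O\Big(\frac{\ell^2}{\theta^2}\Big).
\]
Divide the first two bounds by the lower bounds in Theorem~\ref{thm:stat} and use the triangle inequality. This proves Theorem~\ref{thm:lossless}.

For the corollary, run the algorithm and also store the edges, for as long as there are at most $n\log^5n$ of them. If the whole graph has been stored at the end, return $X_A$. When $\Delta\le\log^5n$, this happens with probability tending to one. When $\Delta>\log^5n$, Model~\ref{model} and Assumption~\ref{ass} hold with $\nu^2\asymp\Delta$ and $\theta\ge\eta\sqrt\Delta$. Then $\theta/\ell^2\to\infty$, and Theorem~\ref{thm:lossless}(b) applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts reduce to multiplying a compressed matrix by a vector that is revealed later. We use the standard fact that a uniformly random $Z\in\{\pm1\}^{m\times m}$ has $\|Z\|_2\le3\sqrt m$ except with probability $e^{-\Omega(m)}$.

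\begin{lemma}\label{lem:info}
Let $Z$ be uniform on $\{\pm1\}^{m\times m}$, and let $M$ be a random variable taking at most $2^k$ values. Let $\xi$ be uniform on $\{\pm1\}^m$, and let $\omega$ be further randomness, with $(\xi,\omega)$ independent of $(Z,M)$. If a function $v=v(M,\xi,\omega)$ satisfies $\PP(|v-Z\xi|\le m/4)\ge0.99$ and $m$ is large, then $k\ge m^2/4$.
\end{lemma}

\begin{proof}
Replace $v$ by its projection onto the ball of radius $3m$. When $\|Z\|_2\le3\sqrt m$, this does not increase the error, and the error is at most $6m$. Hence
\[
\EE|v-Z\xi|^2\le m^2/16+0.01\cdot36m^2+o(1)\le m^2/2 .
\]
Let $\bar Z=\EE[Z\mid M]$. The conditional mean of $Z\xi$ given $(M,\xi,\omega)$ is $\bar Z\xi$, so
\[
\EE|v-Z\xi|^2\ge\EE|(Z-\bar Z)\xi|^2=\EE\|Z-\bar Z\|_F^2=m^2-\sum_{i,j}\EE\bar Z_{ij}^2 .
\]
Pinsker's inequality gives $\EE\bar Z_{ij}^2\le2\,\mathrm I(Z_{ij};M)$, where $\mathrm I$ is mutual information in nats. The entries of $Z$ are independent, so $\sum_{i,j}\mathrm I(Z_{ij};M)\le\mathrm I(Z;M)\le k$. Thus $m^2-2k\le m^2/2$.
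\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=n/2$ and draw $\xi$ uniformly from $\{\pm1\}^m$. In each part we describe a random input. By averaging, we may fix the algorithm's random numbers without reducing its probability of success on that input. We take $M$ to be its state after the first $m$ rows, and we construct $v$ as in Lemma~\ref{lem:info}. The lemma then gives the bound $m^2/4=n^2/16$.

(a) Let the first $m$ rows be $A_1=[\,I\ \ m^{-1/2}Z^\top]$. Follow them with $10T$ copies of $x^\top$, where $x=(m^{-1/2}\xi,0)$, and then with zero rows. Thus $A^\top A=10Txx^\top+A_1^\top A_1$. If $\|Z\|_2\le3\sqrt m$, then $\|A_1^\top A_1\|_2\le10$. In that case $s_2^2\le10$ and $10T\le s_1^2\le10T+10$, so the input is admissible. With the appropriate sign, the top right singular vector $u$ satisfies $|u-x|=O(1/T)$.

Let a subscript $(2)$ denote the last $m$ coordinates. Since $x_{(2)}=0$, the eigenvalue equation gives
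\[
s_1^2u_{(2)}=(A_1^\top A_1u)_{(2)}=Z\xi/m+O(1/T),
\]
with the error measured in Euclidean length. Choose the sign of the output $\hat u$ so that $\langle\hat u,x\rangle\ge0$, and put $v=10Tm\,\hat u_{(2)}$. When the algorithm succeeds, $|v-Z\xi|\le10c_0m+O(m/T)$. This is at most $m/4$ if $c_0$ is small and $T_0$ is large.

(b) The first $m$ rows of the upper triangle consist of independent fair bits, independent of $\xi$. They include the upper right $m\times m$ block $A_{12}$, and we put $Z=2A_{12}-\mathbf 1\mathbf 1^\top$. The remaining rows can be generated from $\xi$ and independent randomness $\omega$.

The angle between $\mathbf 1$ and $\pm\zeta$ is at least $\pi/4$, so $\lambda_2\asymp n$ and $\nu\asymp\theta\asymp\sqrt n$, uniformly in $\xi$. Since $\zeta$ lies in the range of $P$, Theorem~\ref{thm:stat} and \eqref{eq:dk} show that, with probability tending to one,
\[
|(A-X_AX_A^\top)\zeta|=|A(I-\Pi_A)\zeta|\le s_3\|\Pi_A-\Pi_P\|_2|\zeta|=O(\sqrt n).
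\]
When the algorithm succeeds, $\|\hX\hX^\top-X_AX_A^\top\|_2\le c_0(2\sqrt n+c_0)$. Hence $|\hX\hX^\top\zeta-A\zeta|\le2c_0n+O(\sqrt n)$. The first $m$ coordinates of $A\zeta$ are $A_{12}\xi=\frac12(Z\xi+\mathbf 1\mathbf 1^\top\xi)$. Let $v$ be twice the first $m$ coordinates of $\hX\hX^\top\zeta$, minus $\mathbf 1\mathbf 1^\top\xi$. Then $|v-Z\xi|\le4c_0n+O(\sqrt n)$, which is at most $m/4$ for small $c_0$ and large $n$.
\end{proof}

\end{document}
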